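\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Han}{\mathfrak{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\lap}{\partial\bar\partial}

\title{\LARGE\bf Noise gain of input reconstruction for stable minimum-phase plants:\\ sharp growth in order and delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown input estimator (UIE) recovers the input of a plant from its outputs. It is known when a stable UIE can be built from data. This paper determines how much noise it must amplify in the worst case. We consider stable discrete-time linear plants, with any numbers of inputs and outputs, whose transfer matrix has singular values in $[1/\kappa,1]$ on and outside the unit circle. Estimators may be nonlinear, but must be exact on noise-free outputs. Over plants of order at most $n\ge2$, and for any fixed delay, the worst value of the optimal $\ell_2$ noise gain is $\Theta(n^{(\kappa^2-1)/2})$ for fixed $\kappa>1$, and $\Theta(\kappa^n)$ for fixed $n$ and large $\kappa$. If the order is free and the singular value bounds hold outside a circle of radius $\rho<1$, the worst value at delay $d$ is $\Theta(1+((d+1)(1-\rho))^{-(\kappa^2-1)/2})$ for fixed $\kappa$. With exact, persistently exciting data from a controllable plant, a convex design approaches the optimal gain. With noisy data, learning a delay-free UIE can require a record of length exponential in $\kappa^2$.
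\end{abstract}

\section{INTRODUCTION}

Faults, forces and the occupancy of a building are often inferred from their effect on measured signals. The usefulness of such an estimate depends on whether it converges and on how strongly it reacts to sensor noise.

Convergence is well understood when a model is available~\cite{hou,sundaram}. Shi, Lian and Jones~\cite{shi} used Willems' fundamental lemma~\cite{willems} to build recursive unknown input estimators (UIEs) from input-output data. They left the existence of a stable estimator open, and reported that their open-loop design is sensitive to noise. Data-driven inverses were studied further in~\cite{eun,lee}. Breukelman et al.~\cite{breukelman} settled existence: for a minimal, left invertible plant, their UIE is stable exactly when all invariant zeros are stable.

This paper addresses the quantitative question. Suppose that the plant satisfies the existence condition with a margin: its transfer matrix has singular values in $[1/\kappa,1]$ on and outside the unit circle. If the plant is square, its inverse has noise gain at most $\kappa$. If it has more outputs than inputs, the best causal left inverse can be much worse. Bounding it is the matrix version of Carleson's corona problem~\cite{carleson}.

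The optimal gain of one given plant can be computed from Toeplitz matrices~\cite{leech,wahls}. For plants with $n_u$ inputs and $\kappa\ge2$, Trent~\cite{trent} and Treil and Wick~\cite{tw05} proved the bound $O(n_u\kappa^{n_u+1}\log\kappa)$. For $\kappa>3$, Treil~\cite{treil} gave transfer matrices, with no constraint on the order, that require $(\kappa-1)^{n_u}$. These bounds involve neither the order of the plant nor the estimation delay, which are the two parameters that size a data-driven UIE.

We determine the dependence on both, uniformly in the numbers of inputs and outputs. Throughout,
\[
\kappa>1,\qquad k:=\kappa^2-1 .
\]
For stable plants with the above margin, and estimators that are exact without noise, the results are as follows.
\begin{itemize}
\item \emph{Order} (Theorem~\ref{thm:order}). For order at most $n\ge2$, the worst-case gain is at least $\binom{n+k}{n}^{1/2}$. For $\kappa\ge2$ it exceeds this by at most a factor $O(\min\{n,k\}^{1/4})$. For every fixed $\kappa>1$, it grows exactly like $n^{k/2}$.
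\item \emph{Delay} (Theorem~\ref{thm:delay}). If the margin holds outside a circle of radius $\rho<1$, an explicit function of $\kappa$, $\rho$ and the delay gives the worst-case gain over all orders, within a factor $7\kappa$ for $\kappa\ge2$. The critical delay is $k\rho^2/(1-\rho^2)$.
\item \emph{Data} (Theorems~\ref{thm:design} and~\ref{thm:record}). For controllable plants and exact, persistently exciting data, the estimator family of~\cite{shi} approaches the optimal gain. With noisy data and no delay, the same binomial coefficient gives a lower bound on the worst-case record length when $n\ge k$.
\end{itemize}
To our knowledge, the laws in order and delay are new. Controlling a left inverse by a potential of the curvature of the range bundle is an idea of Treil and Wick~\cite{tw05,tw09}. We show that the margin limits the density of this curvature, that the order limits its total mass, and that a chain of plane rotations nearly attains both limits.

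Section~\ref{sec:pre} states the problem. Section~\ref{sec:bounds} gives an upper bound for each plant and constructs a hard plant. Section~\ref{sec:worst} proves the two laws, Section~\ref{sec:data} treats design from data, and Section~\ref{sec:con} concludes.

\noindent\textbf{Notations}: $\DD$ is the open unit disc and $\TT$ its boundary. Area measure divided by $\pi$ is $d\alpha$, and $\int_\TT$ is the mean over $\TT$. The operator $\lap$ is one quarter of the Laplacian. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $M^\dagger$ is the Moore--Penrose inverse of $M$. The norm of $\ell_2$ and of $L^2(\TT)$ is $\|\cdot\|_2$, and that of $H^\infty(\DD)$ is $\|\cdot\|_\infty$. For a signal $u$, $u_{\le t}$ is its truncation to times up to $t$.

\section{PRELIMINARIES}\label{sec:pre}

A \emph{plant} is a real system
\[
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,
\]
with $n_x$ states, $n_u$ inputs, $n_y$ outputs and $A$ Schur stable. Unless stated otherwise, signals are real, square summable and zero for all sufficiently negative $t$, and the plant starts at rest. We identify $u$ with $\sum_tu_tz^t$. Then $z$ is the unit delay and
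\[
y=Fu,\qquad F(z)=D+zC(I-zA)^{-1}B .
\]
The exterior of the unit circle in the usual frequency variable thus corresponds to $\DD$.

Let $\Han_L(s)$ be the block Hankel matrix whose columns are the length-$L$ windows of a finite record $s$. The record is \emph{persistently exciting} of order $L$ if $\Han_L(s)$ has full row rank.

\begin{lemma}[{\cite[Theorem 1]{willems}}]\label{lem:willems}
Let $(A,B)$ be controllable, and let $(u_{\mathbf d},y_{\mathbf d})$ be a trajectory with $u_{\mathbf d}$ persistently exciting of order $L+n_x$. Then the columns of $[\Han_L(u_{\mathbf d});\Han_L(y_{\mathbf d})]$ span the space of length-$L$ trajectories from arbitrary initial states.
\end{lemma}

\subsection{Problem Statement and Inspiration}

\begin{definition}
An \emph{estimator with delay} $d\ge0$ is any map from a measured signal to a signal $\hat u$ such that $\hat u_t$ depends only on measurements up to time $t+d$. It has \emph{noise gain} $\gamma$ for $F$ if, when applied to $Fu+w$, it satisfies
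\[
\|\hat u-u\|_2\le\gamma\|w\|_2\qquad\text{for all }u,w .
\]
The infimum of such $\gamma$ over all estimators with delay $d$ is $\gamma_d(F)$.
\end{definition}

The estimator may be nonlinear and time-varying, and it may know $F$. In the notation of~\cite{shi}, $N_{est}=d+1$.

\begin{definition}
For $0<\rho\le1$, the class $\PP^\rho(\kappa)$ consists of the plants, of any dimensions, for which $F$ is analytic in $|z|<1/\rho$ and
\begin{equation}\label{eq:class}
\kappa^{-1}|v|\le|F(z)v|\le|v|\qquad(|z|<1/\rho,\ v\in\mathbb C^{n_u}).
\end{equation}
The class $\PP_n(\kappa)$ consists of the plants in $\PP^1(\kappa)$ with $n_x\le n$.
\end{definition}

The upper bound in~\eqref{eq:class} fixes the unit of the output. After scaling, every plant with injective $D$ and stable invariant zeros lies in some $\PP_n(\kappa)$, and in some $\PP^\rho(\kappa)$ with $\rho<1$. Our goal is the supremum of $\gamma_d$ over each class. We start from a standard reformulation.

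\begin{lemma}\label{lem:equiv}
For $\gamma>0$ the following are equivalent.
\begin{enumerate}
\item[(a)] Some estimator with delay $d$ has noise gain $\gamma$.
\item[(b)] $\|u_{\le-1-d}\|_2\le\gamma\|(Fu)_{\le-1}\|_2$ for every finitely supported $u$.
\item[(c)] $KF=z^dI$ for some $K\in H^\infty$ with real coefficients and $\|K\|_\infty\le\gamma$.
\end{enumerate}
In particular, $\gamma_d(F)$ is attained when it is finite.
\end{lemma}
\begin{proof}
(a)$\Rightarrow$(b). The estimator maps zero to zero. For $w=-(Fu)_{\le-1}$ the measurement vanishes up to time $-1$. Hence $\hat u_{\le-1-d}=0$, which gives (b).

(b)$\Rightarrow$(c). Let $T_P$ denote multiplication by $P$ on $H^2$. Leech's theorem~\cite{leech} states that, for matrix functions $P,Q\in H^\infty$, the equation $PX=Q$ has a solution with $\|X\|_\infty\le1$ if and only if $\|T_Q^*h\|_2\le\|T_P^*h\|_2$ for all $h\in H^2$. Take $P=\gamma F^\top$ and $Q=z^dI$. For a real polynomial $h$, this inequality is (b) with $u_t=h_{-1-t}$. It extends to all $h$ by separating real and imaginary parts and by density. Put $K=\gamma X^\top$ and average it with $\overline{K(\bar z)}$.

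(c)$\Rightarrow$(a). Apply the filter $z^{-d}K$. Attainment follows because (b) is closed in $\gamma$.
\end{proof}

The pointwise left inverse $F^\dagger$ has norm at most $\kappa$, but it need not be analytic. Define
\[
\Pi:=I-FF^\dagger,\qquad c(z):=\|\Pi F'F^\dagger\| .
\]
Differentiating $F^\dagger=(F^*F)^{-1}F^*$ gives
\begin{equation}\label{eq:dbar}
\bar\partial F^\dagger=(F^*F)^{-1}F'^*\Pi=F^\dagger(\Pi F'F^\dagger)^*,\qquad\text{so}\qquad|(\bar\partial F^\dagger)v|\le\kappa c\,|\Pi v| .
\end{equation}
The obstacle to causality is therefore $c$, the rate at which the column space of $F(z)$ turns. It vanishes for square plants.

\section{Bounds on the noise gain}\label{sec:bounds}

\subsection{An Upper Bound from a Potential}

Call $h\ge0$ \emph{admissible} if it is continuous on $\overline\DD$ and $\log h$ is subharmonic in $\DD$. We allow $h\equiv0$.

\begin{lemma}\label{lem:upper}
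Let $F\in\PP^1(\kappa)$. Let $U\in C^2(\DD)\cap C(\overline\DD)$ vanish on $\TT$ and satisfy $-\lap U\ge c^2$. If
\begin{equation}\label{eq:beta}
\int_\DD h\,|z|^d\,c\,e^{U/2}\,d\alpha\le\beta\int_\TT h
\end{equation}
for every admissible $h$, then $\gamma_d(F)\le\kappa\sqrt{1+\beta^2}$.
\end{lemma}
\begin{proof}
We first show that $\log|\Pi v|^2-U$ is subharmonic, or identically $-\infty$, for every analytic vector function $v$. Fix $z_0$ with $(\Pi v)(z_0)\ne0$. Let $F_0=F(z_0)$, and let $\omega_0$ be the unit row vector $(\Pi v)^*/|\Pi v|$ at $z_0$. Near $z_0$, define the analytic row
\[
\omega(z)=\omega_0-\omega_0F(z)\big(F_0^\dagger F(z)\big)^{-1}F_0^\dagger .
\]
Then $\omega F=0$. Hence $|\omega v|\le|\omega||\Pi v|$, with equality at $z_0$. The second term of $\omega$ vanishes at $z_0$ and is orthogonal to $\omega_0$, so
\[
\lap\log|\omega|^2(z_0)=|\omega_0F'(z_0)F_0^\dagger|^2\le c(z_0)^2 .
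\]
The function $\log|\Pi v|^2+\log|\omega|^2-\log|\omega v|^2$ has a local minimum at $z_0$, and its last term is harmonic there. Thus $\lap\log|\Pi v|^2\ge-c^2\ge\lap U$ at $z_0$. At zeros of $\Pi v$ the sub-mean inequality is trivial, and the claim follows.

Now take a finitely supported $u$ and write $Fu=y_-+v$, with $y_-=(Fu)_{\le-1}$. The function $v$ is analytic near $\overline\DD$. On $\TT$ we have $u=F^\dagger y_-+F^\dagger v$ and $\Pi v=-\Pi y_-$. Put $\xi(z)=\sum_{j\ge0}u_{-1-d-j}z^j$. The residue theorem and Stokes' formula give
\[
\|\xi\|_2^2=\frac1{2\pi i}\oint z^d\xi^\top u\,dz
=\frac1{2\pi i}\oint z^d\xi^\top F^\dagger y_-\,dz+\int_\DD z^d\xi^\top(\bar\partial F^\dagger)v\,d\alpha .
\]
The first term is at most $\kappa\|\xi\|_2\|(I-\Pi)y_-\|_2$ in modulus. The function $h=|\xi||\Pi v|e^{-U/2}$ is admissible. By~\eqref{eq:dbar} and~\eqref{eq:beta}, the second term is at most $\kappa\beta\|\xi\|_2\|\Pi y_-\|_2$. Therefore
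\[
\|u_{\le-1-d}\|_2=\|\xi\|_2\le\kappa\sqrt{1+\beta^2}\,\|y_-\|_2 ,
\]
and Lemma~\ref{lem:equiv} applies.
\end{proof}

The margin and the order restrict $c$ in different ways.

\begin{lemma}\label{lem:curv}
If $F\in\PP^\rho(\kappa)$, then
\[
c(z)\le\frac{\rho\sqrt k}{1-\rho^2|z|^2}\quad(z\in\DD),\qquad\int_\DD c^2\,d\alpha\le n_x .
\]
\end{lemma}
\begin{proof}
Let $\phi$ be an automorphism of $\DD$ with $\phi(0)=\rho z$. The function $F(\phi(\cdot)/\rho)v$ is bounded by $|v|$. Parseval's identity, restricted to its first two Taylor coefficients, gives
\[
\frac{(1-\rho^2|z|^2)^2}{\rho^2}|F'(z)v|^2\le|v|^2-|F(z)v|^2\le k|F(z)v|^2 .
\]
Since $\|FF^\dagger\|\le1$, the first bound follows.

Differentiation gives
\[
\lap\log\det(F^*F)=\operatorname{tr}\big((F^*F)^{-1}F'^*\Pi F'\big).
\]
This is the squared Frobenius norm of $\Pi F'F^\dagger$, so it is at least $c^2$. By the Cauchy--Binet formula, $\det(F^*F)=\sum_J|\det F_J|^2$, where $J$ runs over the sets of $n_u$ rows. Each function
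\[
p_J(z)=\det(I-zA)\det F_J(z)=\det\begin{bmatrix}I-zA&B\\-zC_J&D_J\end{bmatrix}
\]
is a polynomial of degree at most $n_x$, and $\log|\det(I-zA)|$ is harmonic in $\DD$. Hence $\int_\DD c^2d\alpha$ is at most the integral of $\lap\log\sum_J|p_J|^2$ over $\DD$. The function $\log\sum_J|p_J|^2$ is subharmonic in $\mathbb C$ and is at most $n_x\log|z|^2+O(1)$ at infinity. By Jensen's formula, that integral is at most $n_x$.
\end{proof}

\subsection{A Hard Plant}

The plant is a delay line passing through $n$ stages. Each stage mixes the line with one input by a plane rotation and feeds one sensor. One more sensor reads the end of the line.

In this subsection subscripts index channels. For $j=1,\dots,n$, put $a_j=\sqrt{j/(j+k)}$ and $b_j=\sqrt{k/(j+k)}$, and let
\begin{equation}\label{eq:chain}
y_j=a_ju_j+b_jx_j,\qquad\zeta_j=a_jx_j-b_ju_j,\qquad x_{j-1}=z\zeta_j,\qquad x_n=0,\qquad y_0=x_0 .
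\end{equation}
This defines a plant $F_n$ with $n$ inputs, $n+1$ outputs, $n$ states and nilpotent $A$. The $a_j$ are the weights of a weighted Bergman shift. The classical M\"obius invariance of these operators~\cite{bagchi} suggested this choice. Set $S_0=q_0=1$ and
\[
S_j:=\binom{j+k}{j}=\prod_{i=1}^j\frac{i+k}{i},\qquad q_j:=S_j-S_{j-1},
\]
so that $a_j^2=S_{j-1}/S_j$ and $b_j^2=q_j/S_j$.

\begin{lemma}\label{lem:chain}
For $0<\rho\le1$, the plant $F_{n,\rho}(z):=F_n(\rho z)$ lies in $\PP^\rho(\kappa)$. For $0\le d<n$,
\begin{equation}\label{eq:lower}
\gamma_d(F_{n,\rho})^2\ge1+\frac{1}{S_d\,\rho^{2d}}\sum_{j=d+1}^nq_j\rho^{2j}.
\end{equation}
In particular, $\gamma_d(F_n)^2\ge S_n/S_d$.
\end{lemma}
\begin{proof}
Read~\eqref{eq:chain} as algebraic equations for a fixed $z\in\overline\DD$. Each stage satisfies
\begin{equation}\label{eq:energy}
|u_j|^2-|y_j|^2=|\zeta_j|^2-|x_j|^2 .
\end{equation}
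Summing and including $y_0$ gives $|u|^2-|y|^2=(1-|z|^2)|\zeta|^2$. This proves $|y|\le|u|$.

Put $\zeta_{n+1}=0$. Then
\begin{align*}
k|u_j|^2&=\big|\sqrt j\,z\zeta_{j+1}-\sqrt{j+k}\,\zeta_j\big|^2\\
&=\big|\sqrt j\,\zeta_{j+1}-\sqrt{j+k}\,\bar z\zeta_j\big|^2+(1-|z|^2)\big((j+k)|\zeta_j|^2-j|\zeta_{j+1}|^2\big).
\end{align*}
Dropping the first term and summing over $j$ yields
\[
k|u|^2\ge(k+1)(1-|z|^2)|\zeta|^2=(k+1)(|u|^2-|y|^2).
\]
Thus $|u|\le\kappa|y|$, and $F_{n,\rho}\in\PP^\rho(\kappa)$.

Next, $x_j=b_jy_j+a_j\zeta_j$. Multiplying by $\sqrt{S_j}z^j$ and summing over $j>d$ gives a telescoping sum:
\begin{equation}\label{eq:tele}
\sum_{j=d+1}^n\sqrt{q_j}\,z^jy_j=-\sqrt{S_d}\,z^dx_d .
\end{equation}

For $u\in\mathbb R^n$, the \emph{staggered input} applies a single pulse of amplitude $u_j$ to channel $j$ at time $-j$. Output $j$ of $F_{n,\rho}$ is then a single pulse at time $-j$, and the amplitudes solve~\eqref{eq:chain} with $z=\rho$. Output $0$ appears only at time $0$. So Lemma~\ref{lem:equiv}(b) gives
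\[
\sum_{j>d}u_j^2\le\gamma_d(F_{n,\rho})^2\sum_{j\ge1}y_j^2 .
\]
The map $u\mapsto(y_1,\dots,y_n)$ is triangular with diagonal entries $a_j>0$. We may therefore prescribe $y_j=0$ for $1\le j\le d$ and $y_j=\sqrt{q_j}\rho^j$ for $j>d$. Let $Y=\sum_{j=d+1}^nq_j\rho^{2j}$. By~\eqref{eq:energy}, the inequality $\zeta_j^2\ge x_{j-1}^2$, and~\eqref{eq:tele},
\[
\sum_{j>d}u_j^2\ge Y+x_d^2=Y+\frac{Y^2}{S_d\rho^{2d}} .
\]
Dividing by $Y=\sum_{j\ge1}y_j^2$ proves~\eqref{eq:lower}.
\end{proof}

\section{Worst-case noise gain}\label{sec:worst}

\subsection{Dependence on the Order}

By Lemma~\ref{lem:curv}, $c^2$ has density at most $k$ with respect to hyperbolic area, and mass at most $n$. Its potential should be largest when this mass fills a disc. The next lemma makes this precise by Talenti's level-set method~\cite{talenti}. Put
\[
E_n:=\Big(1+\frac kn\Big)^n\Big(1+\frac nk\Big)^k .
\]

\begin{lemma}\label{lem:pot}
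Let $n\ge2$. Let $c\ge0$ be continuous on $\overline\DD$, with $c\le\sqrt k/(1-|z|^2)$ and $\int_\DD c^2d\alpha\le n$. Let $U\in C^2(\DD)\cap C(\overline\DD)$ vanish on $\TT$ and satisfy $-\lap U=c^2$. Then
\[
\int_\DD c\,e^{U/2}\,d\alpha\le4.1\sqrt{E_n/k}\,.
\]
\end{lemma}
\begin{proof}
Let $\Omega_s=\{U>s\}$. For $0<s<\max U$, put $a(s)=\int_{\Omega_s}(1-|z|^2)^{-2}d\alpha$. Almost every such $s$ is a regular value, by Sard's theorem. The divergence theorem and the coarea formula give, almost everywhere,
\[
\frac1{4\pi}\int_{\partial\Omega_s}|\nabla U||dz|=\int_{\Omega_s}c^2d\alpha\le\min\{n,ka(s)\},\qquad
\frac1\pi\int_{\partial\Omega_s}\frac{|dz|}{(1-|z|^2)^2|\nabla U|}\le-a'(s).
\]
In our normalization, the isoperimetric inequality of the hyperbolic plane~\cite{osserman} states that
\[
\Big(\int_{\partial\Omega_s}\frac{|dz|}{1-|z|^2}\Big)^2\ge4\pi^2a(s)(1+a(s)).
\]
By Cauchy--Schwarz, $a(1+a)\le-a'\min\{n,ka\}$. Hence the nonnegative, nondecreasing function
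\[
s\mapsto\int_{a(s)}^\infty\frac{\min\{n,kx\}}{x(1+x)}\,dx
\]
has derivative at least $1$ almost everywhere, and so is at least $s$.

Let $t(s)=a(s)/(1+a(s))$. This is the squared radius of the centred disc with the same hyperbolic area as $\Omega_s$. Put
\[
t_0=\frac n{n+k},\qquad s_0=-n\log t_0,\qquad M=\log E_n=s_0-k\log(1-t_0).
\]
Evaluating the integral gives $s\le V(t(s))$, where $V$ is the decreasing function
\[
V(t)=\begin{cases}M+k\log(1-t),&t\le t_0,\\-n\log t,&t\ge t_0.\end{cases}
\]
In particular, $U\le M$. Among sets of given hyperbolic area, the centred disc maximizes the hyperbolic integral of any radially decreasing function. Applied to $(1-|z|^2)^2$ and to $1-|z|^2$, this gives
\[
\int_{\Omega_s}d\alpha\le t(s),\qquad\int_{\Omega_s}c\,d\alpha\le-\sqrt k\log(1-t(s)).
\]

For $s_0\le s<M$ it follows that $\int_{\Omega_s}c\,d\alpha\le(M-s)/\sqrt k$.

For $s<s_0$ we have $\int_{\Omega_s}d\alpha\le e^{-s/n}$, trivially so when $s\le0$. Split $\Omega_s$ at $|z|^2=t_0$. The pointwise bound on $c$ inside, and Cauchy--Schwarz outside, give
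\[
\int_{\Omega_s}c\,d\alpha\le\frac{M-s_0}{\sqrt k}+\sqrt{n\min\{e^{-s/n},1-t_0\}}
\le\frac{M-s}{\sqrt k}+\sqrt{2kt_0}\,e^{-s/(2n)} .
\]
For the last step, $e^{-s/n}\ge t_0$, so one of the two entries of the minimum is at least $1/2$. The minimum is then at most twice their product, and $n(1-t_0)=kt_0$.

Finally,
\begin{align*}
\int_\DD ce^{U/2}d\alpha&=\int_{-\infty}^M\frac{e^{s/2}}2\int_{\Omega_s}c\,d\alpha\,ds
\le\frac{2e^{M/2}}{\sqrt k}+\frac n{n-1}\sqrt{2k}\,t_0\,e^{s_0/2}\\
&\le\frac{e^{M/2}}{\sqrt k}\Big(2+2\sqrt2\,kt_0(1-t_0)^{k/2}\Big).
\end{align*}
Since $kt_0(1-t_0)^{k/2}\le kt_0e^{-kt_0/2}\le2/e$, the bracket is less than $4.1$.
\end{proof}

\begin{theorem}[Order law]\label{thm:order}
For all $\kappa>1$, $n\ge2$ and $d\ge0$,
\[
\binom{n+k}{n}^{1/2}\le\sup_{F\in\PP_n(\kappa)}\gamma_d(F)\le\frac{23\,\kappa}{\sqrt k}\Big(1+\frac kn\Big)^{n/2}\Big(1+\frac nk\Big)^{k/2}.
\]
Consequently, the supremum is $\Theta(n^{(\kappa^2-1)/2})$ for fixed $\kappa$ and $n\to\infty$, and $\Theta(\kappa^n)$ for fixed $n$ and $\kappa\to\infty$. For $\kappa\ge2$, the ratio of the two bounds is at most an absolute constant times $\min\{n,k\}^{1/4}$.
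\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $F\in\PP_n(\kappa)$. Since $c^2$ is Lipschitz on $\overline\DD$, the equation $-\lap U=c^2$ has a solution in $C^2(\DD)\cap C(\overline\DD)$ vanishing on $\TT$. Put $d\nu=ce^{U/2}d\alpha$. The Carleson embedding theorem, in the form proved in~\cite{ptw}, states that
\[
\int_\DD|f|^2d\nu\le2e\,\|f\|_2^2\,\sup_{\lambda\in\DD}\int_\DD\frac{1-|\lambda|^2}{|1-\bar\lambda z|^2}\,d\nu(z)\qquad(f\in H^2).
\]
Let $\phi_\lambda(z)=(z+\lambda)/(1+\bar\lambda z)$. The last integrand is $|(\phi_\lambda^{-1})'|$. By a change of variables, the last integral equals $\int_\DD\tilde ce^{\tilde U/2}d\alpha$, where $\tilde c=(c\circ\phi_\lambda)|\phi_\lambda'|$ and $\tilde U=U\circ\phi_\lambda$. The pair $(c,U)$ satisfies the hypotheses of Lemma~\ref{lem:pot} by Lemma~\ref{lem:curv}, and this substitution preserves them. So the supremum is at most $4.1\sqrt{E_n/k}$.

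An admissible $h$ is bounded in $\DD$ by $|f|^2$, where $f$ is outer with $|f|^2=h+\eta$ on $\TT$ and $\eta>0$. Letting $\eta\to0$ proves~\eqref{eq:beta} with $\beta=8.2e\sqrt{E_n/k}$. Since $E_n>k$, Lemma~\ref{lem:upper} gives $\gamma_d(F)\le23\kappa\sqrt{E_n/k}$.

\emph{Lower bound.} Let $\gamma$ be the supremum in the theorem. For $0<\lambda<1$, the function $F_n\circ\phi_\lambda^{-1}$ is real rational, has McMillan degree at most $n$, and has no pole in $\overline\DD$. It therefore lies in $\PP_n(\kappa)$. By Lemma~\ref{lem:equiv} and composition with $\phi_\lambda$, there is $K_\lambda$ with $\|K_\lambda\|_\infty\le\gamma$ and $K_\lambda F_n=\phi_\lambda^d\,I$. As $\lambda\to1$, $\phi_\lambda\to1$ locally uniformly in $\DD$. Montel's theorem gives $K$ with $KF_n=I$ and $\|K\|_\infty\le\gamma$. By Lemma~\ref{lem:chain}, $\gamma\ge\gamma_0(F_n)\ge\sqrt{S_n}$.

\emph{Growth.} By Stirling's formula, $\Gamma(x+1)$ is within absolute constant factors of $\sqrt{1+x}\,(x/e)^x$ for all $x>0$. Hence $E_n=\Theta(S_n\sqrt{1+\min\{n,k\}})$. Also $S_n\sim n^k/\Gamma(k+1)$ for fixed $k$, and $S_n\sim k^n/n!$ for fixed $n$.
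\end{proof}

\subsection{Dependence on the Delay}

A fixed delay does not help in Theorem~\ref{thm:order} because the plant may be arbitrarily slow. The class $\PP^\rho(\kappa)$ with $\rho<1$ excludes this. Define, with $0^0=1$,
\[
\Lambda:=\max_{0\le r\le1}\;r^d\Big(\frac{1-\rho^2r^2}{1-\rho^2}\Big)^{k/2},\qquad d_*:=\frac{k\rho^2}{1-\rho^2}.
\]
The maximum is attained at $\rho^2r^2=\min\{\rho^2,d/(d+k)\}$. Thus $\Lambda=1$ for $d\ge d_*$, and
\begin{equation}\label{eq:Lambda}
\Lambda^2=\Big(\frac{d}{(d+k)\rho^2}\Big)^d\Big(\frac{k}{(d+k)(1-\rho^2)}\Big)^k>1\qquad\text{for }d<d_* .
\end{equation}

\begin{theorem}[Delay law]\label{thm:delay}
For all $\kappa>1$, $0<\rho<1$ and $d\ge0$,
\[
\max\{\kappa,\Lambda\}\le\sup_{F\in\PP^\rho(\kappa)}\gamma_d(F)\le\frac{6\kappa^2}{\sqrt k}\,\Lambda .
\]
For $\kappa\ge2$, the upper bound is at most $7\kappa\Lambda$. For fixed $\kappa$, the supremum is $\Theta(1+((d+1)(1-\rho))^{-k/2})$, uniformly in $d$ and $\rho$.
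\end{theorem}
\begin{proof}
\emph{Upper bound.} Take $U=k\log\frac{1-\rho^2|z|^2}{1-\rho^2}$. By Lemma~\ref{lem:curv},
\[
-\lap U=\frac{k\rho^2}{(1-\rho^2|z|^2)^2}\ge c^2 .
\]
An admissible $h$ is subharmonic, so its circular means are at most $\int_\TT h$. Use the pointwise bound on $c$ and substitute $\rho|z|=\tanh\tau$. Then~\eqref{eq:beta} holds with
\[
\beta=2\sqrt k\int_0^{\tau_1}g(\tau)\,d\tau,\qquad
g(\tau)=\Big(\frac{\tanh\tau}{\rho}\Big)^d\Big(\frac{\cosh\tau_1}{\cosh\tau}\Big)^k,\qquad\tanh\tau_1=\rho .
\]
Define $\tau_*\ge0$ by $\sinh^2\tau_*=d/k$. Then
\[
(\log g)'(\tau)=k\,\frac{\sinh^2\tau_*-\sinh^2\tau}{\sinh\tau\cosh\tau}=k\Big(1+\frac{\sinh2\tau_*}{\sinh2\tau}\Big)\tanh(\tau_*-\tau).
\]
Let $\tau_0=\min\{\tau_*,\tau_1\}$, so that $g(\tau_0)=\Lambda$. The middle factor is at least $1$. Integrating from $\tau_0$ therefore gives $g(\tau)\le\Lambda\cosh^{-k}(\tau-\tau_0)$ on $[0,\tau_1]$. By log-convexity of $\Gamma$,
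\[
\int_{\mathbb R}\cosh^{-k}\tau\,d\tau=\frac{\sqrt\pi\,\Gamma(k/2)}{\Gamma((k+1)/2)}\le\frac{\sqrt{2\pi}\,\kappa}{k}.
\]
So $1+\beta^2\le(1+8\pi)\kappa^2\Lambda^2/k$, and Lemma~\ref{lem:upper} gives the bound.

\emph{Lower bound.} The static plant $F=1/\kappa$ gives $\kappa$. To obtain $\Lambda$, put
\[
\Psi(t)=(1-t)^k\Big(S_dt^d+\sum_{j>d}q_jt^j\Big),\qquad0\le t<1 .
\]
The identities $(j+1)q_{j+1}=(j+k)q_j=kS_j$ give $\Psi'(t)=d\,S_dt^{d-1}(1-t)^k\ge0$ for $t>0$. Hence $\Psi(\rho^2)\ge\Psi(t)\ge S_dt^d(1-t)^k$ for $t\le\rho^2$. Letting $n\to\infty$ in~\eqref{eq:lower}, we find
\[
\sup_F\gamma_d(F)^2\ge\frac{\Psi(\rho^2)}{S_d\rho^{2d}(1-\rho^2)^k}\ge\max_{0\le t\le\rho^2}\frac{t^d(1-t)^k}{\rho^{2d}(1-\rho^2)^k}=\Lambda^2 .
\]

\emph{Growth.} The first factor in~\eqref{eq:Lambda} lies in $[e^{-k},1]$, and $d<d_*$ is equivalent to $(d+k)(1-\rho^2)<k$. So $\Lambda$ is within a factor $e^{k/2}$ of $\max\{1,k/((d+k)(1-\rho^2))\}^{k/2}$.
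\end{proof}

\begin{remark}
The delay $d_*$ is a sharp threshold. Fix $\rho$ and let $\kappa\ge2$. For $d\ge d_*$, the worst-case gain lies between $\kappa$ and $7\kappa$. For $d\le\theta d_*$ with fixed $\theta<1$, it is exponential in $\kappa^2$. Indeed, $\log\Lambda$ is nonincreasing in $d$, homogeneous of degree one in $(d,k)$, and positive below the threshold.
\end{remark}

\begin{remark}
Suppose that a bias is tolerated, so that $\|\hat u-u\|_2\le\theta\|u\|_2+\gamma\|w\|_2$ with $\theta<1$. For $d=0$, the staggered input still forces $\gamma\ge(1-\theta)\sqrt{S_n}$ on $F_n$, because that input ends at time $-1$. For $d>0$, our lower bounds concern exact estimators only.
\end{remark}

\section{Data-driven design and examples}\label{sec:data}

\subsection{Design from Exact Data}

\begin{assumption}\label{as:pe}
The pair $(A,B)$ is controllable. The record $(u_{\mathbf d},y_{\mathbf d})$ is noise-free, and $u_{\mathbf d}$ is persistently exciting of order $L+n_x$, where $L=N_{init}+d+1$.
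\end{assumption}

Let $H$ stack the first $N_{init}$ block rows of $\Han_L(u_{\mathbf d})$ on top of $\Han_L(y_{\mathbf d})$, and let $H_u$ be the next block row of $\Han_L(u_{\mathbf d})$. The open-loop UIE (op-UIE) of~\cite{shi} selects $G$ with $HGH=H$. It uses the blocks of $X=H_uG$ as the coefficients of the recursion
\begin{equation}\label{eq:uie}
\hat u_t=\sum_{i=1}^{N_{init}}X^u_i\hat u_{t-i}+\sum_{i=0}^{L-1}X^y_iy_{t+d-i}.
\end{equation}
It is \emph{stable} if $\hat u_t-u_t\to0$ without noise, for every initial state and initial guess. Write $X^u(z)=\sum_iX_i^uz^i$ and $X^y(z)=\sum_iX_i^yz^i$. A small-gain argument leads to the following constraints, which are convex in $X$:
\begin{equation}\label{eq:convex}
XH=H_u,\qquad\|X^y\|_\infty+\gamma\|X^u\|_\infty<\gamma .
\end{equation}

\begin{theorem}[Near-optimal op-UIE]\label{thm:design}
Let $F\in\PP^1(\kappa)$ and $\gamma>0$, and let Assumption~\ref{as:pe} hold for the window used. Every solution of~\eqref{eq:convex} defines a stable op-UIE with noise gain less than $\gamma$. If $\gamma>\gamma_d(F)$, then~\eqref{eq:convex} is feasible for all sufficiently large $N_{init}$.
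\end{theorem}
\begin{proof}
By Lemma~\ref{lem:willems}, $XH=H_u$ means that every trajectory satisfies~\eqref{eq:uie} with $\hat u=u$. By controllability, every finite trajectory is part of one that starts at rest. So $XH=H_u$ is equivalent to
\begin{equation}\label{eq:poly}
X^yF=z^d(I-X^u).
\end{equation}

Let $X$ solve~\eqref{eq:convex}, and put $G=H^\dagger+H_u^\dagger(X-H_uH^\dagger)$. Since $H_u$ has full row rank, $H_uG=X$. Since $H_uH^\dagger H=XH$, also $HGH=H$. The noise-free error obeys the recursion with coefficients $X_i^u$, which is stable because $\|X^u\|_\infty<1$. Finally, $K=(I-X^u)^{-1}X^y$ satisfies $KF=z^dI$ and $\|K\|_\infty<\gamma$.

Conversely, take $K$ with $KF=z^dI$ and $\|K\|_\infty\le\gamma_d(F)$. Let $\chi=\det(I-zA)$, so that $\chi F$ is a polynomial. As $r\uparrow1$,
\[
K(rz)F(z)=r^dz^dI+K(rz)(F(z)-F(rz))\to z^dI
\]
uniformly on $\overline\DD$. For each $\eta>0$, a suitable Taylor polynomial $Q$ of $K(rz)/\chi(z)$ therefore satisfies $\|\chi Q\|_\infty\le\gamma_d(F)+\eta$ and $\|R\|_\infty\le\eta$, where $R=\chi QF-z^dI$.

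The function $K_0=(D^\dagger F)^{-1}D^\dagger$ is an analytic left inverse of $F$ near $0$. Let $Q_1$ be the degree-$d$ Taylor polynomial of $RK_0/\chi$. Cauchy's estimates give $\|Q_1\|_\infty=O(\eta)$. The polynomial $R-\chi Q_1F$ has norm $O(\eta)$ and is divisible by $z^{d+1}$. Write it as $-z^dX^u$, and put $X^y=\chi(Q-Q_1)$. Then~\eqref{eq:poly} holds. For small $\eta$, so does~\eqref{eq:convex}, once $N_{init}$ exceeds the degrees of $X^u$ and $X^y$.
\end{proof}

Algorithm~\ref{alg} combines Theorems~\ref{thm:delay} and~\ref{thm:design}.

\begin{algorithm}
\caption{An op-UIE with a prescribed noise gain}\label{alg}
Given: a controllable plant known to lie in $\PP^\rho(\kappa)$ with $\rho<1$, and a target $\gamma>6\kappa^2/\sqrt k$.
\begin{enumerate}
\item Take the least $d$ with $6\kappa^2\Lambda/\sqrt k<\gamma$. It is at most $\lceil d_*\rceil$.
\item Increase $N_{init}$, with data satisfying Assumption~\ref{as:pe}, until~\eqref{eq:convex} is feasible.
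\item Run~\eqref{eq:uie} from any initial guess.
\end{enumerate}
\end{algorithm}

\subsection{Noisy Records}

Consider an offline experiment of length $T$ that starts at rest. Its inputs may be chosen adaptively, subject to $|u_t|\le1$. Its outputs carry independent $\mathcal N(0,\sigma^2I)$ noise with $\sigma>0$. A \emph{design} maps the record to an estimator with delay $0$. Call an estimator \emph{accurate} for $F$ if $\|\hat u-u\|_2\le\frac14\|u\|_2$ for every $u$, when the online output is noise-free.

Tsiamis and Pappas~\cite{tsiamis} showed that state-space identification can be exponentially hard. The next result concerns inversion of a well-conditioned plant, and uses the standard two-point method.

\begin{theorem}[Record length]\label{thm:record}
Let $n\ge k$ and $S_n>9$, and put $\varepsilon=3/\sqrt{S_n}$. There is a plant $\tilde F\in\PP_n(\kappa/(1-\varepsilon))$ with the following property. If a design returns an accurate estimator with probability at least $3/4$ for each of $F_n$ and $\tilde F$, then
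\[
T\ge\frac{\sigma^2}{9}\binom{n+k}{n}.
\]
\end{theorem}
\begin{proof}
Let $J$ be the largest index with $S_J\le S_n/2$, and put $\theta=S_J/S_n$. If $J=n-1$, then $\theta=n/(n+k)\ge1/2$. Otherwise $S_{J+1}>S_n/2\ge S_{J+2}/2$. This gives $k<J+2$, and hence $S_J\ge S_{J+1}/3$. In both cases $\theta\in[1/6,1/2]$, so $\theta(1-\theta)>1/9$. Let $\tilde F$ be $F_n$ with its outputs $j>J$ multiplied by $1-\varepsilon$.

By~\eqref{eq:energy} and~\eqref{eq:tele} with $d=0$, the matrix $F_n(1)$ is an isometry onto $\omega^\perp$, where $\omega=(\sqrt{q_j})_{j=0}^n$. Let $\omega'$ be $\omega$ with its entries $j\le J$ set to zero. Its projection onto $\omega^\perp$ has norm $\sqrt{\theta(1-\theta)S_n}>1/\varepsilon$. So there is a unit vector $\tilde u$ with $\omega'^\top F_n(1)\tilde u>1/\varepsilon$.

Choose $u$ so that $F_n(1)u$ and $\tilde F(1)\tilde u$ agree in entries $1,\dots,n$. Since $F_n(1)(u-\tilde u)$ is orthogonal to $\omega$, its entry $0$ equals $\varepsilon\,\omega'^\top F_n(1)\tilde u$. Hence $|u-\tilde u|>1$.

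Apply the staggered input $u$ to $F_n$ and the staggered input $\tilde u$ to $\tilde F$. The outputs agree up to time $-1$, when both inputs end. An estimator accurate for both plants would give
\[
|u-\tilde u|\le\tfrac14(|u|+|\tilde u|)\le\tfrac14(2+|u-\tilde u|),
\]
which contradicts $|u-\tilde u|>1$.

The two success events are therefore disjoint, and the laws of the two records have total variation distance at least $1/2$. Since $\|F_n-\tilde F\|_\infty\le\varepsilon$, the chain rule bounds their relative entropy by $\varepsilon^2T/(2\sigma^2)$. Pinsker's inequality gives $T\ge\sigma^2/\varepsilon^2$.
\end{proof}

For $n=\lceil k\rceil$ we have $S_n\ge2^{\lfloor k\rfloor}$, so this length is exponential in $\kappa^2$.

\subsection{Examples}

The numbers below are evaluations of the proved bounds. Take $\kappa=5$ and $n=24$. The plant $F_{24}$ has injective $D$, so the rank test in~\cite[Algorithm 1]{shi} stops at $N_{est}=1$. Lemma~\ref{lem:chain} gives the following lower bounds for every exact estimator.
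\[
\begin{array}{c|ccccc}
N_{est}&1&5&9&13&17\\\hline
\text{noise gain at least}&5.6\cdot10^6&3.9\cdot10^4&1.7\cdot10^3&160&22
\end{array}
\]
For this plant and its miscalibrated copy, Theorem~\ref{thm:record} requires $T\ge3.5\cdot10^{12}\sigma^2$.

Next take $\kappa=3$ and $\rho=0.9$, so that $d_*\approx34.1$. Without delay, the worst-case gain exceeds $767$. With delay $35$, every plant in the class admits a gain below $20$, whatever its dimensions.

\section{Conclusions}\label{sec:con}

For stable plants with singular values in $[1/\kappa,1]$ on and outside the unit circle, the worst-case noise gain of exact input reconstruction grows with the order as $n^{(\kappa^2-1)/2}$. When the margin extends to a radius $\rho<1$, the same exponent governs the benefit of delay. The delay of a data-driven UIE should therefore be chosen from the noise gain, since the least delay that passes a rank test can be far too short. Unstable plants, and delayed estimators that tolerate a bias, remain to be studied.

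\end{document}
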